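# Is the Reward Still in Your Data? Exact RL on Inexact Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discriminator-Guided RL (DRL) repairs a flow model by fine-tuning its memoryless SDE on the log density ratio between data and model, and then sampling the ODE. The theorem behind this change of sampler assumes an exact base model, although the purpose of DRL is to repair an inexact one. We study the map from rewards to ODE laws for inexact bases, with RL solved exactly. On bounded-Lipschitz-constant rewards the map is essentially arbitrary. In dimension $d\ge2$, every continuous assignment of laws to $L$-Lipschitz rewards is approximated by a single base with arbitrarily small excess loss, whose SDE responds to all these rewards almost perfectly. Over all rewards, however, the map always reaches the data. For every smooth, bounded, Lipschitz base, however inaccurate, and every density lying between two Gaussians, some reward makes the ODE generate that density exactly. This reward is generally not the log density ratio. When the base error is of size $\varepsilon$ in a stronger norm, repeating DRL finds it, with error $2(C\varepsilon)^{n+1}$ after $n$ rounds.

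## 1 Introduction

Beltran-Velez et al. (2026) propose to correct a pretrained flow using only its training data. A discriminator estimates $\log(q/p_{\rm base})$, KL-regularized RL optimizes this reward under the memoryless SDE, and the fine-tuned velocity is deployed in the ODE. Two facts support the recipe. Tilting $p_{\rm base}$ by the log ratio gives $q$, and the memoryless optimum generates the tilted law under every sampler (Domingo-Enrich et al., 2025).

The second fact is proved for a perfectly trained base. A velocity that needs correcting has no reason to be the flow matching field of any distribution, and its two samplers may disagree even at the RL optimum. We therefore ask: **(1)** What can the ODE of an inexact base generate after exact RL? **(2)** Is there any reward that makes it generate the data?

The answer to the first question is "anything". A base can have negligible loss and behave almost perfectly under RL training, while its ODE identifies the reward and then outputs a law of our choosing (Theorem 3.2). DRL with a perfect discriminator can turn a total variation error of $\varepsilon$ into $1-\varepsilon$ (Proposition 3.1).

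The answer to the second question is nevertheless yes, with no accuracy assumption on the base (Theorem 4.1). The base can distort the tilt only by the square root of the reward's size, so a large enough reward overrules it. The same estimate shows that linear heads on frozen features can match feature means exactly (Theorem 4.2). For bases with small smooth error, one round of DRL squares the error and further rounds converge to the correct reward (Theorem 4.3).

## 2 Preliminaries

**Flow matching.** Let $\gamma=\mathcal N(0,I)$ on $\mathbb R^d$. We use the interpolation $X_t=tX_1+\sqrt{1-t^2}\,X_0$, with $X_1\sim q$ and $X_0\sim\gamma$ independent. Its marginals are $q_t$, and its exact velocity is $v_q=t^{-1}\nabla\log(q_t/\gamma)$. A velocity $v$ defines an ODE and a memoryless SDE:
$$\dot X_t=v(X_t,t),\quad X_0\sim\gamma,\qquad\qquad dX_t=(2v-X_t/t)\,dt+\sqrt{2/t}\,dB_t. \tag{1}$$
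We call $v$ *regular* if it is smooth on $\mathbb R^d\times[0,1]$ and $|v|,\|\nabla v\|\le K$ for some $K$. We call $q$ regular if $v_q$ is.

This covers the linear interpolation with a smooth, bounded, Lipschitz denoiser $D$, stopped at any time $s_*<1$. Put $\kappa=s_*/(1-s_*)$ and replace the state and time $(x,s)$ by $\big(x/(1-s),\,s/(\kappa(1-s))\big)$. Both samplers then become (1) with $v=\kappa D$. In particular, bounded data with early stopping are regular.

**The RL optimum.** In the variables $\tau=t^2$ and $Y_\tau=tX_t$, the SDE reads
$$dY_\tau=m(Y_\tau,\tau)\,d\tau+dB_\tau,\qquad Y_0=0,\qquad m(y,\tau)=v(y/\sqrt\tau,\sqrt\tau).$$
Write $\mathbb P$ for its path law, and absorb the weight $\lambda$ into the reward. The objective $\mathbb E_{\mathbb Q}\,r(Y_1)-\mathrm{KL}(\mathbb Q\|\mathbb P)$ is maximized by $\mathbb P^r=e^{r(Y_1)}\mathbb P/Z_r$. This is the SDE with velocity
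$$v^r=v+u^r,\qquad u^r(x,t)=(\nabla\log H^r)(tx,t^2),\qquad H^r(y,\tau)=\mathbb E[e^{r(Y_1)}\mid Y_\tau=y].$$
A second RL stage with reward $r'$, using the first optimum as its reference, gives $v^{r+r'}$.

**Trained and deployed laws.** Let $\rho^r$ be the endpoint law of the SDE driven by $v^r$, and $\mu^r$ that of the ODE. We add a subscript when the base varies. Always $\rho^r\propto e^r\rho^0$. The deployed base law is $p_{\rm base}=\mu^0$, and our subject is the map $r\mapsto\mu^r$.

A measurable reward is *admissible* if, for some $A\ge1$ and $\delta\in(0,\frac12)$, it lies in
$$\mathcal A(A,\delta)=\{r:\ -A-|x|^2/\delta\le r(x)\le A+(\tfrac12-\delta)|x|^2\}.$$
Appendix B shows that $\mu^r$ is then well defined. Let $\mathcal R_L$ be the set of $L$-Lipschitz rewards with $r(0)=0$, which is compact under locally uniform convergence. We metrize weak convergence by $\mathrm{dist}(\mu,\nu)=\inf\mathbb E\min(1,|X-X'|)$, the infimum being over couplings.

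## 3 Motivation: The Deployed Model Need Not Follow the Tilt

The log ratio is already the wrong reward in an affine example, which is unbounded but explicit. Take $q=\gamma$ and $v=a(t)x+b(t)$ with $a$ scalar. Put $\alpha(t)=\int_t^1a$ and assume $\alpha(0)=0$. Then $p_{\rm base}=\mathcal N(\beta,I)$ for some $\beta$, and the log ratio is $r^*=-\beta\cdot x$ up to a constant. Its control is $u^{\lambda r^*}=-\lambda e^{2\alpha(t)}\beta$, so
$$\mu^{\lambda r^*}=\mathcal N\big((1-\lambda M)\beta,\,I\big),\qquad M=\int_0^1e^{3\alpha(t)}dt.$$
The correct weight is $1/M$, which can be any positive number.

Tuning $\lambda$ repairs this example. In general it may fail over any prescribed range.

**Proposition 3.1 (A perfect discriminator can destroy a good model).** *Let $d\ge1$, $\varepsilon\in(0,1)$ and $\Lambda\ge1$. There are a regular Gaussian $q$ and a regular $v$ with*
$$\sup_t\mathbb E_{q_t}|v-v_q|^2\le\varepsilon,\qquad \mathrm{TV}(p_{\rm base},q)\le\varepsilon,$$
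*such that $r^*=\log(q/p_{\rm base})$ is affine, $\mathrm{TV}(\rho^{r^*},q)\le\varepsilon$, and*
$$\mathrm{TV}(\mu^{\lambda r^*},q)\ge1-\varepsilon\qquad\text{for all }\lambda\in[1/\Lambda,\Lambda].$$

The base here detects one reward. It can be made to distinguish all of them.

**Theorem 3.2 (Every continuous response occurs).** *Let $d\ge2$, let $q$ be regular, and let $L,\varepsilon>0$. Let $\Gamma$ be any weakly continuous map from $\mathcal R_L$ to probability laws on $\mathbb R^d$. There is a regular $v$, equal to $v_q$ outside a compact subset of $\mathbb R^d\times(0,1)$, such that:*

1. *$\sup_t\mathbb E_{q_t}|v-v_q|^2\le\varepsilon$;*
2. *for all $r\in\mathcal R_L$, $\ \|u^r_v-u^r_{v_q}\|_\infty\le\varepsilon$ and $\mathrm{KL}(\mathbb P^r_{v_q}\|\mathbb P^r_v)\le\varepsilon$;*
3. *for all $r\in\mathcal R_L$, $\ \mathrm{dist}(\mu^r_v,\Gamma(r))\le\varepsilon$.*

*The statement is false for $d=1$.*

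Three choices of $\Gamma$ show the range of the result.

- With $\Gamma(r)\propto e^{-r}q$, the base samples well, but deployment tilts *against* every reward that training optimizes.
- With $\Gamma\equiv q$, the deployed law ignores fine-tuning.
- With $\Gamma\equiv\nu$ far from $q$, no $L$-Lipschitz reward repairs the model.

In each case, part 2 says that the optimal control and the training rollouts are almost those of a perfect model. Both results are proved in Appendix C.

## 4 Recovering the Reward

Theorem 3.2 fixes the class of rewards and then builds the base. Reversing this order reverses the conclusion. The key is the following estimate (Lemma B.2), valid for every regular base:
$$\Big|\log\frac{Z_r\,\mu^r(x)}{\gamma(x)}-r(x)\Big|\le C\big(\sqrt A+|x|\big)\qquad\text{for }r\in\mathcal A(A,\delta). \tag{2}$$
Here $C=C(K,d,\delta)$ does not depend on $A$. A reward of size $A$ thus outweighs the distortion it causes.

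**Theorem 4.1 (The reward exists).** *Let $v$ be any regular field. Let $q$ be a probability density with $ce^{-|x|^2/c}\le q(x)\le c^{-1}e^{-c|x|^2}$ for some $c>0$. Then there is an admissible reward $r$ with*
$$\mu^r=q.$$
*It can be chosen so that $|r-\log(q/p_{\rm base})|\le C'(1+|x|)$ for some constant $C'$.*

The hypothesis holds for every regular $q$ and every finite mixture of nondegenerate Gaussians. Such densities are dense in $L^1$, so the laws reachable from any one base are dense in total variation among all densities.

**Using representations.** DRL normally uses a linear head on frozen features. This restricted class also contains a correct reward.

**Theorem 4.2 (Linear heads match feature means).** *Let $v$ be regular, let $\phi:\mathbb R^d\to\mathbb R^k$ be bounded and measurable, and let $q$ have a positive density. There is $w\in\mathbb R^k$ with $\mathbb E_{\mu^{w\cdot\phi}}\,\phi=\mathbb E_q\,\phi$.*

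The logistic loss is convex, so for this $w$ the zero logit is an optimal affine discriminator between data and deployed samples.

**Repeating DRL.** The two existence proofs are topological. When the base error is small in a stronger norm, there is also an algorithm. Train the discriminator on ODE samples of the current model, run RL from that model, and repeat:
$$r_0=0,\qquad r_{n+1}=r_n+\log(q/\mu^{r_n}). \tag{3}$$

**Theorem 4.3 (One round squares the error).** *Let $q$ be regular with constant $K$. Let $v=v_q+\zeta$ with $\zeta$ smooth, and set $\mathcal D\zeta=\mathrm{div}(q_t\zeta)/q_t$. Suppose that $|\zeta|$, $\|\nabla\zeta\|$, $|\mathcal D\zeta|$ and $|\nabla\mathcal D\zeta|$ are at most $\varepsilon$ everywhere. There is $C\ge1$, depending only on $K$, such that if $C\varepsilon\le\frac12$ then*
$$\|\log(\mu^{r_n}/q)\|_\infty\le2(C\varepsilon)^{n+1}\qquad(n\ge0).$$
*Up to additive constants, $r_n$ converges uniformly to the unique $1$-Lipschitz reward with $\|r\|_\infty\le1$ and $\mu^r=q$.*

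The source of the discriminator's samples matters. For $q=\gamma$ and $v=\varepsilon(1-t)e_1$, the ODE has mean $\frac\varepsilon2e_1$ and the SDE has mean $\frac\varepsilon3e_1$. A discriminator trained on ODE samples corrects the ODE in one round. One trained on SDE samples leaves the ODE with mean $\frac\varepsilon6e_1$, and detects nothing in later rounds.

The proofs are in Appendix D.

## 5 Related Work

**Training and deploying with different samplers.** Domingo-Enrich et al. (2025) prove $\mu^r=\rho^r$ for an exact base. Sheng et al. (2025) bound the reward gap between the samplers after fine-tuning, and Deveney et al. (2023) bound the gap between their laws by a Fokker–Planck residual. Dandapanthula and Boffi (2026) analyze an approximate control applied to an exact base. We keep the control exact and ask which laws are reachable. We know of no earlier result of this kind for an inexact base.

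**Failure at small loss.** Li, Di and Gu (2024), Beltran-Velez et al. (2026) and Zhou (2026) construct accurate fields whose samplers fail. Chidambaram et al. (2024) show that guidance can amplify a small score error. Our cages adapt the thin moving shell of Beltran-Velez et al., which produces one bad law before RL. Theorem 3.2 prescribes the outcome after RL, simultaneously for an infinite-dimensional family of rewards.

**Discriminators and calibration.** Kim et al. (2023) prove that discriminator guidance is exact when the base likelihood equals its variational bound, a consistency assumption that we drop. Repeated discriminator-based training appears in Zheng et al. (2025). Smith, Diamant and Trippe (2025) match moments by exponential tilting. Theorem 4.2 gives solvability when the deployed laws do not form an exponential family.

**Borrowed ideas.** Combining Bismut's formula with the entropy inequality is a known route to gradient estimates (Arnaudon, Thalmaier and Wang, 2009). The pairing of Theorems 3.2 and 4.1 is modeled on general equilibrium theory. There, equilibria exist by a fixed point argument, although excess demand is essentially arbitrary on compact sets of prices (Sonnenschein, Mantel, Debreu; see Debreu, 1974).

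## 6 Conclusions

For an inexact flow, exact RL does not in general tilt the deployed law, and a small matching loss does not constrain what it does instead. A reward that recovers the data still exists. It is a fixed point of DRL, and the log density ratio is the first iterate towards it. Whether it can be found efficiently for bases far from $v_q$ remains open.

## Appendix A. Limitations

All results assume continuous time and exact RL. The bases in Section 3 are adversarial, and their derivatives grow as $\varepsilon\to0$. We do not claim that trained networks resemble them. Theorem 3.2 controls the deployed law in a weak metric only. Theorem 4.1 requires a bounded velocity and gives a measurable reward, with no claim of uniqueness.

## Appendix B. Proofs for Section 2: Preliminaries

We use two standard tools.

*The Bismut–Elworthy–Li formula* (Elworthy and Li, 1994). For bounded measurable $f$, a unit vector $a$, and $0<\tau<s\le1$,
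$$\partial_a\mathbb E[f(Y_s)\mid Y_\tau=y]=\mathbb E[f(Y_s)N],\qquad N=\frac1{s-\tau}\int_\tau^s(J_\sigma a)\cdot dB_\sigma, \tag{4}$$
where $J_\sigma=\partial Y_\sigma/\partial y$. Since $\|\nabla m\|\le K/\sqrt\tau$, we have $\|J_\sigma\|\le e^{2K}$. Hence $N$ is sub-Gaussian with variance proxy $e^{4K}/(s-\tau)$.

*Interior parabolic estimates* (Lieberman, 1996). For $0<\tau<1$, the function $H^r$ is smooth and solves $\partial_\tau H+m\cdot\nabla H+\frac12\Delta H=0$. Its derivatives are locally bounded in terms of local bounds on $H^r$. Moreover, if $\partial_\tau w+m\cdot\nabla w+\frac12\Delta w=f$ on $B(y,\varrho)\times[\tau,\tau+\varrho^2]$ with $\varrho\le1$, then
$$|\nabla w(y,\tau)|\le C(K,d)\big(\varrho^{-1}\sup|w|+\varrho\sup|f|\big). \tag{5}$$

**Lemma B.1 (Well-posedness).** *Let $v$ be regular and $r\in\mathcal A(A,\delta)$. With $C=C(K,d,\delta)$,*
$$|u^r(x,t)|\le C\,\frac{\sqrt A+|x|}{\sqrt{1-t}}. \tag{6}$$
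*The ODE driven by $v^r$ generates $C^1$ diffeomorphisms for $t<1$. Its trajectories satisfy, for all $s\le t<1$ and $s'<1$,*
$$\sup_\sigma|X_\sigma|\le C(\sqrt A+|X_{s'}|),\qquad |X_t-X_s|\le C(\sqrt A+|X_0|)\sqrt{1-s}. \tag{7}$$
*In particular $X_1=\lim_{t\to1}X_t$ exists. If $r$ is $L$-Lipschitz, then also $|u^r|\le Le^{2K}$.*

*Proof.* Let $P$ be the path law started from $Y_\tau=y$, let $Q\propto e^{r(Y_1)}P$, and let $p=1+\delta$. We have $p(\frac12-\delta)<\frac12$ and $|Y_1|\le|y|+K+|B_1-B_\tau|$. Therefore
$$\log\mathbb E_Pe^{pr}\le C(A+|y|^2),\qquad \log\mathbb E_Pe^r\ge\mathbb E_Pr\ge-C(A+|y|^2).$$
The first bound extends (4) to $f=e^r$ by truncation. By Jensen's inequality, the two bounds give
$$\mathrm{KL}(Q\|P)\le\delta^{-1}\log\mathbb E_P(dQ/dP)^p\le C(A+|y|^2).$$
Now use $\theta\,\mathbb E_QN\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^{\theta N}$ and optimize over $\theta>0$:
$$\partial_a\log H^r=\mathbb E_QN\le e^{2K}\sqrt{2\,\mathrm{KL}(Q\|P)/(1-\tau)}.$$
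This proves (6). Grönwall's inequality, in both time directions, gives (7).

It remains to bound $\nabla u^r=t\,\nabla^2\log H^r(tx,t^2)$ near $t=0$. The function $w=\partial_aH^r$ is locally bounded for $\tau\le\frac12$ and solves the equation in (5) with $f=-\partial_am\cdot\nabla H^r$. On $B(tx,t)\times[t^2,2t^2]$ we have $f=O(1/t)$, so (5) gives $\nabla^2H^r(tx,t^2)=O(1/t)$. Thus $\nabla u^r$ is bounded on compact subsets of $\mathbb R^d\times[0,1)$, uniformly over $\mathcal A(A,\delta)$. With (7), this gives the flow.

Finally, two solutions driven by the same Brownian motion satisfy $|Y_1-Y_1'|\le e^{2K}|y-y'|$. So $\log H^r$ is $Le^{2K}$-Lipschitz when $r$ is $L$-Lipschitz. ∎

**Lemma B.2 (Square-root distortion).** *For regular $v$ and $r\in\mathcal A(A,\delta)$, the law $\mu^r$ has a density satisfying (2) almost everywhere.*

*Proof.* Write $u=u^r$ and $h_t(x)=H^r(tx,t^2)$, and let $\mu_t$ be the ODE density. Then $\nabla\log h=tu$ and $\partial_th+(2v-x/t)\cdot\nabla h+t^{-1}\Delta h=0$. Along $\dot X=v+u$,
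$$\tfrac d{dt}\log h_t(X_t)=-t\,v\cdot u+X\cdot u-\mathrm{div}\,u,\qquad \tfrac d{dt}\log\mu_t(X_t)=-\mathrm{div}\,v-\mathrm{div}\,u.$$
The terms $\mathrm{div}\,u$ cancel in the difference:
$$\tfrac d{dt}\log\frac{\mu_t}{h_t}(X_t)=-\mathrm{div}\,v+t\,v\cdot u-X\cdot u. \tag{8}$$
Since $\frac d{dt}\log\gamma(X_t)=-X\cdot(v+u)$, we obtain
$$\tfrac d{dt}\log\frac{\mu_t}{\gamma h_t}(X_t)=X\cdot v-\mathrm{div}\,v+t\,v\cdot u.$$

As $t\to0$, we have $h_t\to Z_r$ locally uniformly. Indeed, the Brownian martingale $H^r(Y_\tau,\tau)$ tends to $Z_r$, and $\nabla H^r$ is bounded near $(0,0)$. Integrating and using (6) and (7) gives
$$|\log(Z_r\mu_t/(\gamma h_t))(x)|\le C(\sqrt A+|x|).$$

As $t\to1$, we have $\mu_t\to\mu^r$ weakly and $h_t\to e^r$ in $L^1_{\rm loc}$. The latter holds for zero drift by continuity of the heat semigroup. It extends to bounded drift by Hölder's inequality, because the Girsanov density on $[\tau,1]$ tends to $1$ in every $L^{p'}$ with $p'<\infty$. The two-sided bound therefore passes to the limit. ∎

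**Lemma B.3 (Continuity).** *Let $r_n,r\in\mathcal A(A,\delta)$, and suppose $e^{r_n}\to e^r$ weak-$*$ in $L^\infty$ on every ball. Then $Z_{r_n}\to Z_r$, and $u^{r_n}\to u^r$ locally uniformly on $\mathbb R^d\times(0,1)$. Also $\int f\,d\mu^{r_n}\to\int f\,d\mu^r$ for every bounded measurable $f$.*

*Proof.* By Girsanov's theorem, the law of $Y_1$ given $Y_\tau=y$ has a density. So $H^r(y,\tau)$ is the integral of $e^r$ against an $L^1$ function, and the $L^p$ bound in Lemma B.1 controls the tails uniformly. Hence $H^{r_n}\to H^r$ pointwise, including at $(0,0)$. Interior estimates give locally uniform convergence of $u^{r_n}$.

By (6) and the uniform local Lipschitz bound, trajectories converge on $[0,t]$ for each $t<1$. By (7), their endpoints converge. Thus $\mu^{r_n}\to\mu^r$ weakly. By (2), the densities are dominated by one integrable function, which gives the last claim. ∎

## Appendix C. Proofs for Section 3: The Deployed Model Need Not Follow the Tilt

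*Intuition.* A thin wall that pushes inward can carry an ODE trajectory anywhere, while the SDE crosses it almost unaffected. If the wall briefly releases the trajectory, the resulting displacement measures the RL control. A second family of walls sorts trajectories by this displacement. Repeating the measurement lets the base identify the reward.

### C.1 Thin perturbations and cages

**Lemma C.1 (RL does not see thin walls).** *Let $v_0$ be regular. Let $\zeta_n$ be smooth, uniformly bounded fields supported in a common compact subset of $\mathbb R^d\times(0,1)$, with $\sup_t\mathrm{Leb}(\mathrm{supp}\,\zeta_n(\cdot,t))\to0$. Then, uniformly over $L$-Lipschitz $r$,*
$$\|u^r_{v_0+\zeta_n}-u^r_{v_0}\|_\infty\to0,\qquad \mathrm{KL}(\mathbb P^r_{v_0}\|\mathbb P^r_{v_0+\zeta_n})\to0.$$

*Proof.* Let $m_0$ and $m_0+\xi_n$ be the two drifts of $Y$, and let $H_0,H_n$ be the corresponding functions. Set $f=H_n/H_0-1$, which vanishes near $\tau=1$. It solves
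$$\partial_\tau f+\tfrac12\Delta f+b\cdot\nabla f+cf+c=0,\qquad b=m_0+\xi_n+\nabla\log H_0,\quad c=\xi_n\cdot\nabla\log H_0.$$
By Lemma B.1, $b$ and $c$ are bounded uniformly in $n$ and $r$. Also $\kappa_n=\sup_{r,\tau}\|c\|_{L^{2d}}\to0$.

For fixed $n$, the quantity $y(\tau)=\|f\|_\infty+\|\nabla f\|_\infty$ is bounded in $\tau$. This is because $\log H_0$ and $\log H_n$ are Lipschitz and lie within bounded distance of $r$.

For $s\le1$, the heat semigroup maps $L^\infty$ to $W^{1,\infty}$ with norm $O(s^{-1/2})$, and $L^{2d}$ to $W^{1,\infty}$ with norm $O(s^{-3/4})$. Duhamel's formula gives
$$y(\tau)\le C\int_\tau^1(s-\tau)^{-1/2}y(s)\,ds+C\kappa_n,$$
with $C$ independent of $n$ and $r$. Multiply by $e^{-\beta(1-\tau)}$, where $C\int_0^\infty s^{-1/2}e^{-\beta s}ds\le\frac12$, and take suprema. This yields $\sup y=O(\kappa_n)$, which proves the first claim.

The divergence equals $\frac12\mathbb E\int_0^1|\xi_n+\nabla\log(1+f)|^2d\tau$ under $\mathbb P^r_{v_0}$. That process has uniformly bounded drift. By Girsanov's theorem and Cauchy–Schwarz,
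$$\mathbb P^r_{v_0}(\xi_n(Y_\tau,\tau)\ne0)\le C\,\gamma(\mathrm{supp}\,\zeta_n(\cdot,\sqrt\tau))^{1/2}\to0$$
uniformly in $\tau$ and $r$. This proves the second claim. ∎

A *cage* on $[a,b]\subset(0,1)$ is a moving cube $Q(t)=c(t)+\ell(t)[-1,1]^d$, with $c$ and $\ell>0$ smooth near $[a,b]$. Its *wall* is $\{(x,t):t\in[a,b],\ x\in\partial Q(t)\}$. Let $\psi_\omega$ be a smooth $[0,1]$-valued function that equals $1$ on the wall and is supported within distance $\omega$ of it. The *wall field* is
$$\zeta=-M\,\psi_\omega(x,t)\,\frac{x-c(t)}{\ell(t)}.$$
For a fixed cage and fixed $M$, these fields satisfy the hypotheses of Lemma C.1 as $\omega\to0$. Outside $[a,b]$ they displace a trajectory by only $O(\omega)$. Finitely many disjoint walls have disjoint supports for small $\omega$.

**Lemma C.2 (Cages).**

*(a) Suppose $M>U+\sup(|\dot c|+|\dot\ell|)$. If a $C^1$ curve satisfies $|\dot X-\zeta(X,t)|\le U$ whenever it is on the wall, and $X_a\in Q(a)$, then $X_b\in Q(b)$.*

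*(b) Let $d\ge2$. Given finitely many disjoint closed cubes $Q_i$, distinct points $y_i$, a radius $\eta>0$ and a time interval, there are pairwise disjoint cages that start at $Q_i$ and end inside $B(y_i,\eta)$.*

*Proof.* (a) On the face $\pm(x_k-c_k)=\ell$, the derivative of $\pm(X_k-c_k)-\ell$ is at most $-M+U+|\dot c|+|\dot\ell|<0$. So the curve cannot exit.

(b) For $d\ge2$, the configuration space of distinct points is open and connected. Choose a smooth collision-free motion from the centers to the $y_i$. First shrink each cube about its center until it is small compared with $\eta$ and with the minimum separation along this motion. Then follow the motion. ∎

### C.2 Proof of Proposition 3.1

Let $a=\varepsilon/2$ and $q=\mathcal N(ae_1,I)$, so that $v_q=ae_1$. Put $U=\Lambda a+1$ and $\eta=a/(12\Lambda)$. Choose $R$ so that $Q'=[-R+U,R-U]^d$ has mass at least $1-\varepsilon/2$ under both $\gamma$ and $q$.

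Take a cage on $[\frac16,\frac13]$ that shrinks $[-R,R]^d$ to $[-\eta,\eta]^d$, with $M$ as in Lemma C.2(a) and wall field $\zeta$. Set
$$v(x,t)=\zeta(x,t)-\zeta(x,1-t).$$
All limits below are as $\omega\to0$.

**Step 1: Before RL.** Since $v(x,1-t)=-v(x,t)$, the curves $X_t$ and $X_{1-t}$ solve the same ODE. They agree at $t=\frac12$, so $X_1=X_0$ and $p_{\rm base}=\gamma$ exactly. Hence $r^*=ax_1-a^2/2$ and $\mathrm{TV}(p_{\rm base},q)\le a$. The excess loss is at most $2a^2+o(1)\le\varepsilon$.

**Step 2: The control.** For the zero field, the control for $\lambda r^*$ is $\lambda ae_1$, and the SDE endpoint law at $\lambda=1$ is $q$. By Lemma C.1 and Pinsker's inequality, $\mathrm{TV}(\rho_v^{r^*},q)\to0$. Also $u_v^{\lambda r^*}=\lambda ae_1+o(1)$, uniformly in $(x,t)$ and $\lambda\le\Lambda$.

**Step 3: After RL.** Suppose $X_0\in Q'$. Then $X_{1/6}\in[-R,R]^d$, so $X_{1/3}\in[-\eta,\eta]^d$ by Lemma C.2(a). At time $\frac23$, the first coordinate is at least $-\eta+\lambda a/3-o(1)>\eta$.

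On $[\frac16,\frac13]$, the reversed curve $X_{1-t}$ has velocity within $U$ of $\zeta$. If $X_{5/6}$ were in $[-R,R]^d$, Lemma C.2(a) would put $X_{2/3}$ in $[-\eta,\eta]^d$, a contradiction. Hence $X_{5/6}\notin[-R,R]^d$, and so $X_1\notin Q'$.

Thus $\mu^{\lambda r^*}(Q')\le\varepsilon/2$, while $q(Q')\ge1-\varepsilon/2$. ∎

### C.3 Proof of Theorem 3.2

We prove part 3 with $11\varepsilon$ in place of $\varepsilon$, which suffices. Write $F^r=v_q+u^r_{v_q}$ and $U=1+\sup_{r\in\mathcal R_L}\|F^r\|_\infty<\infty$. By Lemma B.3, $F^r(x,t)$ is jointly continuous on $\mathcal R_L\times\mathbb R^d\times(0,1)$.

We will build finitely many cages with disjoint walls, choose $M$ as in Lemma C.2(a), and let $v=v_q+\zeta$, where $\zeta$ is the sum of the wall fields. The thickness $\omega$ is chosen last. Lemma C.1 then gives part 2, and part 1 holds because $q_t$ is bounded on the support of $\zeta$. Moreover, deployed trajectories solve
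$$\dot X=F^r(X,t)+\zeta(X,t)+o(1), \tag{9}$$
uniformly in $r,x,t$ as $\omega\to0$.

**Step 1: Discretize the targets.** The family $\Gamma(\mathcal R_L)$ is compact, hence tight. Choose a ball carrying mass at least $1-\varepsilon$ under each of its members. Take a continuous partition of unity $\chi_1,\dots,\chi_J$ such that $\chi_J$ vanishes on this ball and each other $\chi_k$ is supported within $\varepsilon$ of a point $z_k$. Put $z_J=0$.

The weights $\pi_k(r)=\int\chi_k\,d\Gamma(r)$ are continuous in $r$, and
$$\mathrm{dist}\Big(\Gamma(r),\sum_k\pi_k(r)\delta_{z_k}\Big)\le2\varepsilon.$$
Write $\Pi_k=\pi_1+\dots+\pi_k$.

**Step 2: Choose finitely many probes.** Take a dense sequence $(x_j,t_j)$ in $\mathbb R^d\times(0,1)$ with distinct times. If $F^r$ and $F^{r'}$ agree along it, then $\log(H^r/H^{r'})$ is constant in space. Letting $\tau\to1$ gives $r=r'$.

The set of pairs $(r,r')$ with $\max_k|\Pi_k(r)-\Pi_k(r')|\ge\varepsilon/J$ is compact and avoids the diagonal. So there are finitely many probes, relabeled so that $t_1<\dots<t_N$, and $\kappa>0$ such that
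$$\max_{j\le N}|F^r(x_j,t_j)-F^{r'}(x_j,t_j)|_\infty\le\kappa\ \Longrightarrow\ \max_k|\Pi_k(r)-\Pi_k(r')|<\varepsilon/J. \tag{10}$$

**Step 3: Label the noise.** Fix $n\ge(J+Nd)/\varepsilon$. Split $\mathbb R^d$ into $n$ slabs of $\gamma$-mass $1/n$. The *label* $I$ of a trajectory is the index of the slab containing $X_0$.

In the interior of slab $i$, choose finitely many disjoint closed cubes of total mass greater than $(1-\varepsilon)/n$, and tag them with $i$. Let $S_i$ be the set of points whose ball of radius $2Ua_0$ lies in one of these cubes. Choose $a_0\in(0,t_1)$ so small that $\gamma(S_i)\ge(1-\varepsilon)/n$ for every $i$. There will be no cage before time $a_0$. So if $X_0\in S_i$ and $\omega$ is small, $X_{a_0}$ lies in a cube tagged $i$.

**Step 4: Give each label its own grid.** The *cells* of label $i$ are those cubes
$$\kappa\Big(\tfrac in\mathbf 1+k+\big[\tfrac1{4n},1-\tfrac1{4n}\big]^d\Big),\qquad k\in\mathbb Z^d,$$
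that meet $B(0,U)$. They are disjoint and have side less than $\kappa$.

Call $i$ *safe for $r$* if, for every $j$, every coordinate of $F^r(x_j,t_j)/\kappa$ is at distance at least $1/(2n)$ from $i/n+\mathbb Z$. In that case each $F^r(x_j,t_j)$ lies in a cell of label $i$, at distance at least $\theta=\kappa/(4n)$ from its boundary. Each coordinate of each probe excludes at most one label. Hence at most $Nd\le\varepsilon n$ labels are unsafe for any given $r$.

**Step 5: Read the probes.** Suppose that at time $a_{j-1}<t_j$ we have finitely many disjoint closed cubes. Each is tagged with a record $(i,C_1,\dots,C_{j-1})$ consisting of a label and cells of that label. Make the following choices in order.

1. Choose $\varrho>0$ so that $|F^r(x,t)-F^r(x_j,t_j)|\le\theta/4$ for all $r$, whenever $|x-x_j|\le4\varrho$ and $0\le t-t_j\le\varrho$.
2. Assign to the cubes distinct points $y\in B(x_j,\varrho)$.
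3. Choose $\delta_j\in(0,\varrho/U]$ so that $a_j=t_j+\delta_j<t_{j+1}$, where $t_{N+1}=1$. Take it small enough that all the cubes $y+\delta_jC$ are disjoint. Here $y$ ranges over the assigned points and $C$ over the cells of the corresponding label.
4. On $[a_{j-1},t_j]$, use Lemma C.2(b) to cage each cube and carry it into $B(y,\eta_j)$, where $\eta_j=\min(\varrho,\delta_j\theta/4)$.

Place no cage during $(t_j,a_j)$. The cubes at time $a_j$ are the sets $y+\delta_jC$, each tagged with its parent's record followed by $C$.

A trajectory that is in a parent cube at time $a_{j-1}$ lies in $B(y,\eta_j)$ at time $t_j$. For small $\omega$, it stays within $4\varrho$ of $x_j$ until time $a_j$. By (9),
$$|X_{a_j}-y-\delta_jF^r(x_j,t_j)|\le\tfrac12\delta_j\theta+o(1)<\delta_j\theta.$$
If its label is safe for $r$, it therefore lands in the child cube whose cell contains $F^r(x_j,t_j)$.

**Step 6: Write the output.** Define $k(i,r)=\min\{k:i/n\le\Pi_k(r)\}$. For each complete record $(i,C_1,\dots,C_N)$, choose $\hat r\in\mathcal R_L$ with $F^{\hat r}(x_j,t_j)\in C_j$ for all $j$. If there is no such reward, take $\hat r=0$.

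Choose $b\in(a_N,1)$ with $U(1-b)\le\varepsilon$. On $[a_N,b]$, cage each cube and carry it into $B(z_{k(i,\hat r)},\varepsilon)$. This is possible by Lemma C.2(b), using distinct target points near the atoms. The construction is now complete. Walls from different stages are disjoint because their time intervals are.

**Step 7: Count the errors.** Fix $r\in\mathcal R_L$. Call $i$ *ambiguous* if $|i/n-\Pi_k(r)|\le\varepsilon/J$ for some $k$. At most $2\varepsilon n+J\le3\varepsilon n$ labels are ambiguous.

With probability at least $1-5\varepsilon$, we have $X_0\in S_I$, and $I$ is both safe and unambiguous. On this event, the record lists the cells containing the true probe values. By (10), $k(I,\hat r)=k(I,r)$. Hence $|X_1-z_{k(I,r)}|\le3\varepsilon$ for small $\omega$.

Since $I$ is uniform, the law of $k(I,r)$ is within $J/n\le\varepsilon$ of $\pi(r)$ in total variation. With Step 1, this gives
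$$\mathrm{dist}(\mu_v^r,\Gamma(r))\le5\varepsilon+3\varepsilon+\varepsilon+2\varepsilon=11\varepsilon.$$
Every requirement on $\omega$ was uniform in $r$.

**Step 8: Failure in dimension one.** Let $d=1$ and $r(x)=Lx$. Under any regular base, solutions of the SDE driven by the same noise preserve order. So $H^r$ is nondecreasing and $u^r\ge0$. By ODE comparison, $\mu^r$ stochastically dominates $\mu^0$. Stochastic order is preserved by weak limits, so $\Gamma(r)\propto e^{-r}q$ cannot be approximated arbitrarily well. ∎

## Appendix D. Proofs for Section 4: Recovering the Reward

### D.1 Proof of Theorem 4.1

*Intuition.* Adjust the reward by a constant on each of finitely many cells. By (2), a large enough increase on one cell gives it too much mass, whatever is done on the others. A large enough decrease gives it too little. A multidimensional intermediate value theorem then matches all cells at once.

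We use the Poincaré–Miranda theorem. It states that a continuous map $F:\prod_i[-W_i,W_i]\to\mathbb R^n$ has a zero if, for each $i$, $F_i\ge0$ on the face $w_i=W_i$ and $F_i\le0$ on the face $w_i=-W_i$.

**Step 1: Fix one class of rewards.** By hypothesis, $g=\log(q/\gamma)$ lies in $\mathcal A(A_0,2\delta)$ for some $A_0$ and $\delta<\frac14$. Let $C=C(K,d,\delta)$ be the constant in (2). Choose $A$ so large that
$$A\ge A_0+C^2/(4\delta)+C(\sqrt A+2)+1.$$
Put $W(x)=C(\sqrt A+|x|+2)+1$. Since $C|x|\le\delta|x|^2+C^2/(4\delta)$, every $r$ with $|r-g|\le W$ belongs to $\mathcal A(A,\delta)$.

**Step 2: Match finitely many cells.** For $k\ge1$, partition $B(0,k)$ into finitely many Borel sets $E_i$ of positive volume and diameter at most $1/k$. Pick $x_i\in E_i$ and set $W_i=C(\sqrt A+|x_i|+1)+1$. For $x\in E_i$,
$$C(\sqrt A+|x|)<W_i\le W(x).$$
For $|w_i|\le W_i$, define
$$r_w=g+\sum_iw_i\mathbf 1_{E_i},\qquad F_i(w)=Z_{r_w}\,\mu^{r_w}(E_i)-q(E_i).$$
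The map $F$ is continuous by Lemma B.3. By (2),
$$F_i(w)=\int_{E_i}q\,\big(e^{w_i+R_w}-1\big),\qquad |R_w|<W_i\ \text{ on }E_i.$$
So $F_i>0$ when $w_i=W_i$, and $F_i<0$ when $w_i=-W_i$. There is therefore a reward $r_k$ with $|r_k-g|\le W$ and $Z_{r_k}\mu^{r_k}(E_i)=q(E_i)$ for every $i$.

**Step 3: Pass to the limit.** The functions $e^{r_k}$ lie between $e^{g-W}$ and $e^{g+W}$. Along a subsequence, they converge weak-$*$ on every ball to a function $e^r$ with $|r-g|\le W$.

For continuous compactly supported $f$, Step 2 and uniform continuity give $Z_{r_k}\int f\,d\mu^{r_k}\to\int f\,dq$. By Lemma B.3, the limit is also $Z_r\int f\,d\mu^r$. Hence $Z_r\mu^r=q$. Both $\mu^r$ and $q$ are probability measures, so $Z_r=1$ and $\mu^r=q$.

Finally, (2) with zero reward gives $\log(p_{\rm base}/\gamma)=O(1+|x|)$. Together with $|r-g|\le W$, this proves the last assertion. ∎

### D.2 Proof of Theorem 4.2

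Subtract $\mathbb E_q\phi$ from $\phi$, which changes rewards only by constants. Discard coordinates until the rest are linearly independent as functions modulo null sets. This loses nothing, since $\mu^r$ has a density. If no coordinate remains, we are done.

For a unit vector $\vartheta$, the function $\psi=\vartheta\cdot\phi$ is nonzero and has $q$-mean zero, so $\gamma(\psi>0)>0$. By compactness of the sphere and boundedness of $\phi$, there is $\eta>0$ with $\gamma(\psi\ge\eta)\ge\eta$ for all $\vartheta$.

Apply (2) to $r=s\psi$, with $A=1+s\|\phi\|_\infty$ and $\delta=\frac14$. Keep the contribution of $\{\psi\ge\eta\}$, and use $e^{s\psi}\le1$ on $\{\psi<0\}$. This gives
$$Z_r\,\mathbb E_{\mu^r}\psi\ \ge\ c_1e^{s\eta-C\sqrt A}-c_2e^{C\sqrt A},$$
where $c_1,c_2>0$ do not depend on $s$ or $\vartheta$. The right side is positive for large $s$.

The continuous field $w\mapsto\mathbb E_{\mu^{w\cdot\phi}}\phi$ thus points outward on a large sphere. By Brouwer's theorem, it has a zero inside. ∎

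### D.3 Proof of Theorem 4.3

*Intuition.* The deployed log density differs from $\log q+r$ by an integral of the base error along the trajectory. The reward affects this integral only by moving the trajectory and changing the control. Both effects are multiplied by the base error, so (3) is a contraction.

Let $\mathcal S$ be the set of $1$-Lipschitz rewards with $\|r\|_\infty\le1$, which is complete in the supremum norm. Assume $\varepsilon\le1$. All constants depend only on $K$.

**Step 1: Estimate the control.** For $r,r'\in\mathcal S$, we claim that
$$|u^r|\le C,\qquad\|\nabla u^r\|\le\frac C{\sqrt{1-t}},\qquad|u^r-u^{r'}|\le\frac{C\|r-r'\|_\infty}{\sqrt{1-t}}. \tag{11}$$
The first bound is in Lemma B.1. The third follows from $e^{-1}\le H^r\le e$ and (4) applied to $e^r-e^{r'}$.

For the second, $w=\partial_aH^r$ is bounded, and for $\tau<\tau'<1$ Itô's formula gives
$$w(y,\tau)=\mathbb E\,w(Y_{\tau'},\tau')+\int_\tau^{\tau'}\mathbb E\,(\partial_am\cdot\nabla H^r)(Y_s,s)\,ds.$$
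Apply (4) to each term and let $\tau'\to1$:
$$|\nabla w|\le\frac C{\sqrt{1-\tau}}+C\int_\tau^1\frac{ds}{\sqrt s\sqrt{s-\tau}}\le\frac C{\sqrt{1-\tau}}+\frac{2C}{\sqrt\tau}.$$
The factor $t=\sqrt\tau$ in $\nabla u^r=t\,\nabla^2\log H^r$ absorbs the last term. This proves (11).

Consequently, each $x$ is the endpoint of a unique trajectory $X_t^r(x)$. By Grönwall's inequality, $X_t^r$ is $C$-Lipschitz in $x$, and $|X_t^r-X_t^{r'}|\le C\|r-r'\|_\infty$.

**Step 2: Identify the iteration.** We have $\nabla\log q_t=tv_q-x$. Along $\dot X=v_q+\zeta+u$, the continuity equation for $q_t$ gives
$$\tfrac d{dt}\log q_t(X_t)=-\mathrm{div}\,v_q+(\zeta+u)\cdot(tv_q-X).$$
Subtracting this from (8) leaves $-\mathcal D\zeta+t\,\zeta\cdot u$. Integrating over $[0,1]$, we find
$$\log\frac{\mu^r}q=r-\log Z_r-\Phi(r),\qquad \Phi(r)(x)=\int_0^1\big(\mathcal D\zeta-t\,\zeta\cdot u^r\big)(X_t^r(x),t)\,dt. \tag{12}$$
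Adding a constant to $r$ does not change $\Phi(r)$. Modulo constants, (3) is therefore the iteration $r_{n+1}=\Phi(r_n)$.

**Step 3: Contract.** The hypotheses on $\zeta$, together with Step 1, give
$$\|\Phi(r)\|_\infty\le C\varepsilon,\qquad\mathrm{Lip}\,\Phi(r)\le C\varepsilon,\qquad\|\Phi(r)-\Phi(r')\|_\infty\le C\varepsilon\|r-r'\|_\infty.$$
If $C\varepsilon\le\frac12$, then $\Phi$ is a contraction of $\mathcal S$, and its iterates from $r_0=0$ satisfy $\|r_{n+1}-r_n\|_\infty\le(C\varepsilon)^{n+1}$.

By (12), $\log(\mu^{r_n}/q)$ differs from $r_n-r_{n+1}$ by a constant. It vanishes somewhere, because both densities are continuous and have mass one. Its supremum norm is therefore at most $2(C\varepsilon)^{n+1}$.

Finally, (12) shows that $\mu^r=q$ exactly when $r-\Phi(r)$ is constant. For $r\in\mathcal S$, this holds exactly when $r$ equals the unique fixed point of $\Phi$ up to a constant. ∎
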